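# On the Convergence of LocalSGD under a Lipschitz Hessian: Sharp Rates and the Critical Noise Moment 12/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order smoothness is a common explanation for the advantage of LocalSGD over minibatch SGD (MbSGD). Analyses that use it to control the noise usually assume four moments. The strongest rate stated for weakly convex non-i.i.d. functions assumes only two.

This paper proves that:

1. The critical moment is **12/5**. That rate holds if the noise has a bounded $p$th moment with $p\ge 12/5$, and it fails for every $2\le p<12/5$.
2. For $p\ge12/5$, a *faster* rate holds. For small gradient dissimilarity, its higher-order term is linear in the dissimilarity, where the earlier bound had a square root.
3. For every $p$, under uniform gradient similarity, all noise and drift terms of the new rate are *tight* over constant stepsizes.

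## 1 Introduction

The problem class is the following.

| | |
|---|---|
| **Model:** | Minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. |
| **Oracle:** | Unbiased stochastic gradients with a bounded $p$th moment. |
| **$\varepsilon$-solution:** | $\mathbb E\lvert\nabla f(\hat x)\rvert^2\le\varepsilon$. |

At step $t$, worker $i$ receives $g_t^i=G_i(x_t^i,\xi_t^i)$. The seeds $\xi_t^i$ are i.i.d., and for every $x$,

$$\mathbb E\,G_i(x,\xi)=\nabla f_i(x),\qquad \mathbb E|G_i(x,\xi)-\nabla f_i(x)|^p\le\sigma^p. \tag{1}$$

We take $p\in[2,3]$, since a bound on a higher moment implies the case $p=3$. Bounded variance is the case $p=2$.

LocalSGD [McMahan et al., 2017, Stich, 2018] starts all workers at $x_0$ and updates $x^i_{t+1}=x^i_t-\eta g_t^i$. After every $\tau$ steps, it replaces the iterates by their mean. It runs for $R$ rounds, so $T=\tau R$, and it outputs the mean iterate $\bar x_t$ at a uniformly random time. Its error is

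$$\mathrm{Err}(\eta)=\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar x_t)|^2 .$$

Throughout, $A=\Delta/R$ and $v=\sigma^2/\tau$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A bar over a worker-indexed quantity denotes its mean over workers.

### 1.1 Assumptions

We use the assumptions of Anonymous [2022], with the second in a slightly weaker form.

**Assumption 1** (gradient similarity). For all $x$ and $i$,
$$|\nabla f_i(x)-\nabla f(x)|\le\zeta,\qquad \frac1n\sum_j|\nabla f_j(x)-\nabla f(x)|^2\le\bar\zeta^2\le\zeta^2 .$$

**Assumption 2** (Hessian similarity). Each $\nabla(f_i-f)$ is $\delta$-Lipschitz, with $\delta\le2L$. Some $\hat f\in\mathbf{conv}\{f_1,\dots,f_n\}$ has an $\mathcal M$-Lipschitz Hessian.

**Assumption 3** (weak convexity). For some $\rho\in[0,L]$ and some $\tilde f\in\mathbf{conv}\{f_1,\dots,f_n\}$, the function $\tilde f+\frac\rho2|\cdot|^2$ is convex.

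The values $\delta=2L$, $\rho=L$ and $\mathcal M=\infty$ (with $\hat f=f$) are allowed and impose no restriction.

### 1.2 Related Work

**Non-convex analyses of LocalSGD**

- Koloskova et al. [2020] prove a rate with optimization term $LA$, the same as for MbSGD.
- The closest work is Anonymous [2022], whose Theorem 1 has four cases. The last case, Equation (16) there, states that for $p=2$ some stepsize gives
$$\mathrm{Err}\lesssim\Big(\frac L\tau+\rho+\delta+\sqrt{\mathcal Ms}\Big)A+\sqrt{\frac{LAv}n}+(\delta As)^{2/3}+(\mathcal M^2A^4s^4)^{1/5}, \tag{2}$$
where $s^2=\bar\zeta^2+v$. Its proof bounds $\mathbb E\,\Xi_t^2$ by the square of a bound on $\mathbb E\,\Xi_t$, where $\Xi_t=\frac1n\sum_i|x_t^i-\bar x_t|^2$. Bounded variance does not justify this step.
- Luo et al. [2025] obtain $(L/\tau+\rho)A+\sqrt{LAv/n}+(LAs)^{2/3}$ when every $f_i$ is $\rho$-weakly convex. They separately show a benefit from higher-order similarity and smoothness.

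**Higher-order smoothness and lower bounds**

- Yuan and Ma [2020], Glasgow et al. [2022] and Patel et al. [2024] exploit a Lipschitz Hessian under a fourth-moment bound on the noise.
- Woodworth et al. [2020a,b], Glasgow et al. [2022] and Patel et al. [2024, 2026] give upper and lower bounds on the function value for convex problems. Terms of order $R^{-1/2}$, analogous to the second branch of $K_L$ below, occur in that theory.
- Fradin et al. [2025] point out the lack of non-convex lower bounds for LocalSGD. Tovmasyan et al. [2026] give sharp rates for a different method, SCAFFOLD.

**Open problems**

1. How many noise moments does (2) require?
2. Is the term $\sqrt{\mathcal Ms}\,A$ necessary, and is $4/5$ the correct exponent?
3. What is the worst-case rate under Assumptions 1–3 together?

### 1.3 Contributions

1. Theorem 1 gives a rate for every $p$. It removes $\sqrt{\mathcal Ms}\,A$ from (2), adds the faster branch $s(\mathcal MA^2)^{1/3}$, and isolates the cost of heavy tails in one term.
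2. Theorem 2 shows that this term can always be dropped exactly when $p\ge12/5$. In particular, (2) is false under bounded variance, while four moments are more than it needs.
3. Theorem 3 gives matching lower bounds.

The main idea is to write the bias of the mean iterate as the gradient of an almost nonnegative function. The inequality of Glaeser [1963] then bounds the bias by the energy that the local steps dissipate.

## 2 Theory

### 2.1 Convergence analysis

Given $z\ge0$, put $s^2=z^2+v$ and $\gamma=\mathcal M\sigma/(L^2\tau)$. Define

$$
\begin{aligned}
K_\delta&=\min\{(\delta As)^{2/3},\ \zeta^2\},\\
K_L&=\min\{(LAs)^{2/3},\ s\sqrt{LA}\},\\
K_{\mathcal M}&=\min\{(\mathcal M^2A^4s^4)^{1/5},\ s(\mathcal MA^2)^{1/3}\},\\
H_p&=\min\Big\{\big(\gamma^{p-2}L^2A^2v/n\big)^{1/3},\ \big((\gamma/n)^{p-2}(LA)^{p-1}v\big)^{1/p}\Big\}.
\end{aligned}
$$

**Theorem 1** (upper bound). *Suppose that (1) and Assumptions 1–3 hold. Choose either*

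1. *(uniform similarity) $\kappa=\rho$ and $z=\zeta$; or*
2. *(average similarity) $\kappa=\min\{L,\rho+2\delta\}$ and $z=\bar\zeta$.*

*Then the stepsize $\eta=A/(2\tau\varepsilon_*)$ gives $\mathrm{Err}(\eta)\lesssim\varepsilon_*$, where*

$$\varepsilon_*=\Big(\frac L\tau+\kappa\Big)A+\sqrt{\frac{LAv}{n}}+K_\delta+\min\{K_L,\ K_{\mathcal M}+H_p\}. \tag{3}$$

*For $\mathcal M=\infty$, the last minimum is read as its first entry.*

**Theorem 2** (critical moment).

1. *If $p\ge12/5$, Theorem 1 holds with $H_p$ deleted. In particular, (2) holds, even without the term $\sqrt{\mathcal Ms}\,A$.*
2. *Let $2\le p<12/5$. Take $n=\tau$ large, $L=\sigma=1$, $\Delta=R$, $\mathcal M=\tau^{-3/2}$ and $\rho=\delta=\zeta=0$. The right side of (2) is $O(1/\tau)$. However, a single convex instance on $\mathbb R^2$ satisfies*
$$\mathrm{Err}(\eta)\gtrsim\tau^{1-5p/6}\gg1/\tau\qquad\text{for every }\eta>0 .$$

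**Theorem 3** (tightness). *Let $n\ge3$, $\tau\ge2$, $0<\mathcal M<\infty$ and $\bar\zeta=\zeta$. Let $W(\eta)$ be the supremum of $\mathrm{Err}(\eta)$ over the problem class. Let $\varepsilon_0$ be (3) with $\kappa=0$ and $z=\zeta$.*

1. *We have $\inf_{\eta>0}W(\eta)\gtrsim\min\{L\Delta,\varepsilon_0\}$. For $\rho=0$, the two sides agree up to constants.*
2. *If $\zeta>0$ and $\rho^3\le\mathcal M^2\Delta$, then also $\inf_{\eta>0}W(\eta)\gtrsim\rho A/\log(2+\rho\Delta/\zeta^2)$.*

**Remark 1** (communication complexity). Take $L=\Delta=\mathcal M=1$ and $\rho=\delta=\sigma=0$. The bound (2) is $\sqrt{\bar\zeta}/R+(\bar\zeta/R)^{4/5}$, and that of Luo et al. [2025] is $(\bar\zeta/R)^{2/3}$. Theorem 1 gives
$$\min\{(\bar\zeta/R)^{4/5},\ \bar\zeta/R^{2/3}\}.$$
At $\bar\zeta=1/R$, the three rates are $R^{-3/2}$, $R^{-4/3}$ and $R^{-5/3}$, respectively, once $\tau$ is large. MbSGD has rate $R^{-1}$.

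**Remark 2** (linear speedup). For $p=2$, the ratio of $H_2$ to the statistical term $\sqrt{LAv/n}$ is $\min\{(LAn/v)^{1/6},\sqrt n\}$, however small $\mathcal M>0$ is. So with many workers and only bounded variance, LocalSGD reaches the statistical rate no earlier than MbSGD in the worst case. For $p>2$, the term $H_p$ vanishes as $\mathcal M\to0$.

**Remark 3** (the other known cases). Since $H_2\le LA+\sqrt{LAv/n}$ and $K_\delta\lesssim K_L$, Theorem 1 with $p=2$ implies the first three cases of Anonymous [2022, Theorem 1]. The end of Appendix A.4 covers the weakly convex setting of Luo et al. [2025].

**Remark 4** (scope). The lower bounds concern constant stepsizes and the output rule above. The instances in Theorem 3 may depend on $\eta$, and a logarithmic gap remains in the term $\rho A$.

Theorem 3 also applies to average similarity, by restricting to instances with $\zeta=\bar\zeta$. It then matches the $\delta$-dependent terms whenever $\delta As\le\bar\zeta^3$, since in that range $\delta A\le(\delta As)^{2/3}\le\bar\zeta^2$. We do not claim that these terms are tight outside this range.

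### 2.2 Proof sketch

We state three lemmas and deduce the upper bounds from them. Appendix A proves the lemmas, and Appendix B proves the lower bounds.

For a stepsize $\eta$, put

$$h=\eta\tau,\qquad\lambda=Lh,\qquad q=\mathcal Mh^2s,\qquad m=\min\{n,\lambda\},\qquad\beta=\frac{\mathcal M\eta\sigma}L,$$

$$S=\frac{L\eta\sigma^2}n=\frac{\lambda v}n,\qquad H=S\,m^{3-p}\beta^{p-2},\qquad\varphi(\theta)=\min\{\theta,\theta^2\}.$$

The error at a fixed stepsize is governed by

$$\Phi(\eta)=\frac Ah+S+\min\{\delta^2h^2s^2,\zeta^2\}+\min\{s^2\varphi(\lambda),\ s^2\varphi(q)+H\}. \tag{4}$$

From $s\ge\sqrt v$ we get

$$q\ge\beta\lambda\sqrt\tau,\qquad\text{so } q\le\lambda \text{ implies } \beta\le1 \text{ and } H\le S\max\{1,m\}. \tag{5}$$

In the three lemmas, $\eta\le1/(2L)$ and $\kappa h\le1$.

**Lemma 4** (descent lemma). *Let $b_t=\frac1n\sum_i\nabla f_i(x_t^i)-\nabla f(\bar x_t)$. Then*
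$$\mathrm{Err}(\eta)\le\frac{2A}h+S+\frac1T\sum_{t<T}\mathbb E|b_t|^2 .$$

Now fix a round and condition on its starting point $c_0$. The workers are then independent. Index the steps of the round by $k$, and write $[Y]=\frac1\tau\sum_{k<\tau}\mathbb EY_k$.

We compare each worker with the deterministic path $c_{k+1}=c_k-\eta\nabla f(c_k)$, and set $u_k^i=x_k^i-c_k$. For $k=\tau$, this refers to the iterate before averaging.

Let $F_i=\tilde f$ in case 1 and $F_i=f_i$ in case 2. In both cases $F_i$ is $\kappa$-weakly convex. Define

$$Q_k^i=\langle\nabla F_i(x_k^i)-\nabla F_i(c_k),u_k^i\rangle+\kappa|u_k^i|^2\ge0,\qquad \mathcal E_k^i=Q_k^i+\frac{|u_k^i|^2}h+hz^2 .$$

**Lemma 5** (distance lemma). *There are deterministic radii $\alpha_i$ with $\frac1n\sum_i\alpha_i^2\lesssim h^2z^2$ for which the following holds. Let $w_k^i=|u_k^i|\,\mathbf 1\{|u_k^i|>2\alpha_i\}$. For all $i$, $k$ and $B>0$,*

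$$\frac1n\sum_j\mathbb E|u_k^j|^2\lesssim h^2s^2,\qquad[\bar{\mathcal E}]\lesssim hs^2,\qquad\mathbb E(w_k^i)^2\lesssim h^2v, \tag{6}$$

$$\big[\mathcal E^i\min\{w^i,B\}\big]\lesssim h^2v^{3/2}+\eta^{p-1}\sigma^pB^{3-p}. \tag{7}$$

**Lemma 6** (bias lemma). *In every round, $[\,|b|^2]\lesssim\Phi(\eta)-A/h$.*

*Proof of Theorem 1.* Lemmas 4 and 6 give $\mathrm{Err}(\eta)\lesssim\Phi(\eta)$. Note that
$$H=\min\{\gamma^{p-2}\lambda^2v/n,\ (\gamma/n)^{p-2}\lambda^{p-1}v\}.$$

Replace sums by maxima, at the cost of a constant factor. Then $\Phi-A/h$ becomes an expression $\Theta(h)$ built by maxima and minima from monomials $ch^j$ with $j\ge0$. Likewise, $\varepsilon_*-(L/\tau+\kappa)A$ becomes the same expression $E$ in the numbers $(cA^j)^{1/(j+1)}$.

The inequality $c(A/\varepsilon)^j\le\varepsilon$ is equivalent to $(cA^j)^{1/(j+1)}\le\varepsilon$. Therefore

$$\Theta(A/\varepsilon)\le\varepsilon\iff E\le\varepsilon. \tag{8}$$

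The choice $h=A/(2\varepsilon_*)$ satisfies both stepsize conditions. Since $\Theta$ is nondecreasing, (8) gives $\Phi(\eta)\lesssim\varepsilon_*$. ∎

*Proof of Theorem 2, part 1.* By the same tuning argument, it suffices to show that deleting $H$ changes (4) by at most a constant factor. This is clear if $q\ge\lambda$. It follows from (5) if $q\le\lambda\le1$.

In the remaining case, $\beta\le1\le m$. Also $\tau\ge\lambda$, so (5) gives $\beta\le q\lambda^{-3/2}$. With $y=\lambda/n$ and $p\ge12/5$,

$$H\le S\,m^{3/5}\beta^{2/5}\le S\Big(\frac m\lambda\Big)^{3/5}q^{2/5}=v\min\{y,y^{2/5}\}\,q^{2/5}.$$

For $q\le1$, this is at most $S$. For $q\ge1$, it is at most $v\,y^{3/5}q^{2/5}\le vy+vq\le S+s^2\varphi(q)$. ∎

## 3 Conclusion

| Analysis | Noise moment | Terms caused by a non-constant Hessian | Status |
|---|---|---|---|
| Luo et al. [2025], weakly convex | $2$ | $(LAs)^{2/3}$ | upper bound |
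| Anonymous [2022], Eq. (16) | $2$ (as stated) | $\sqrt{\mathcal Ms}\,A+(\mathcal M^2A^4s^4)^{1/5}$ | valid iff $p\ge12/5$ |
| **This paper** | $p\ge12/5$ | $\min\{K_L,K_{\mathcal M}\}$ | tight |
| **This paper** | $2\le p<12/5$ | $\min\{K_L,K_{\mathcal M}+H_p\}$ | tight |

Table 1: Rates of LocalSGD on weakly convex functions. Tightness is in the sense of Theorem 3.

## A Techniques

### A.1 Basic techniques

Every function in $\mathbf{conv}\{f_i\}$ is $L$-smooth. The difference of two such functions has a $2\delta$-Lipschitz gradient of norm at most $2\zeta$. Hence in case 2 all these functions are $\kappa$-weakly convex, and $\delta h\le2\kappa h\le2$.

**Lemma 7** (Glaeser's inequality). *If $\Gamma$ is bounded below and $\nabla\Gamma$ is $\Lambda$-Lipschitz, then $|\nabla\Gamma(0)|^2\le2\Lambda(\Gamma(0)-\inf\Gamma)$.*

*Proof.* Apply the smoothness upper bound at $-\nabla\Gamma(0)/\Lambda$. The case $\Lambda=0$ follows by a limit. ∎

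**Lemma 8.** *Let $Y_k,Z_k,D\ge0$ and $Y_0=0$. If $Y_{k+1}+Z_k\le(1+7/\tau)Y_k+D$ for $k<\tau$, then $\max_kY_k+\sum_{k<\tau}Z_k\lesssim\tau D$.*

*Proof.* Iterating gives $Y_k\le e^7\tau D$. Summing gives $\sum_kZ_k\le7\max_kY_k+\tau D$. ∎

### A.2 Proof of the descent lemma

The argument is standard [cf. Koloskova et al., 2020]. Averaging preserves the mean, so $\bar x_{t+1}=\bar x_t-\eta\bar g_t$ at every step. Given the past, $\bar g_t$ has mean $\nabla f(\bar x_t)+b_t$ and variance at most $\sigma^2/n$. Smoothness, polarization and $\eta L\le1$ give

$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\eta2\mathbb E|\nabla f(\bar x_t)|^2+\frac\eta2\mathbb E|b_t|^2+\frac{L\eta^2\sigma^2}{2n}.$$

Sum over $t$ and divide by $\eta T/2$. ∎

### A.3 Proof of the distance lemma

We start from the near-nonexpansiveness argument of Woodworth et al. [2020b] and Anonymous [2022], and retain its negative term. The two terms of (7) correspond to the Gaussian part and the single-jump part in the inequalities of Fuk and Nagaev [1971].

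**One step.** Drop the index $i$. Put $\nu=1+\eta\kappa\le1+1/\tau$ and
$$d_k=\nabla F_i(x_k)-\nabla F_i(c_k)+\kappa u_k,$$
so that $Q_k=\langle d_k,u_k\rangle$. The function $F_i+\frac\kappa2|\cdot|^2$ is convex and $2L$-smooth. Co-coercivity [Nesterov, 2003, Theorem 2.1.5] therefore gives $|d_k|^2\le2LQ_k$. Hence
$$|\nu u_k-\eta d_k|^2\le\nu^2|u_k|^2-\eta Q_k .$$

Write $u_{k+1}=u_k^+ +N_k$. Here $N_k$ is conditionally centered with $p$th moment at most $(\eta\sigma)^p$, and
$$u_k^+=\nu u_k-\eta d_k+\eta\nabla(F_i-f_i)(x_k)+\eta\nabla(f-F_i)(c_k).$$

Let $z_{i,k}=3\zeta$ in case 1, and $z_{i,k}=\bar\zeta+|\nabla(f_i-f)(c_k)|$ in case 2. These numbers are deterministic and at least $z$, and $\frac1n\sum_iz_{i,k}^2\le9z^2$. We obtain

$$|u_k^+|\le\sqrt{\nu^2|u_k|^2-\eta Q_k}+\eta z_{i,k}. \tag{9}$$

**The first two bounds in (6).** By (9) and Young's inequality,
$$\mathbb E|u_{k+1}|^2+\eta\,\mathbb EQ_k\le(1+1/\tau)^3\,\mathbb E|u_k|^2+(1+\tau)\eta^2z_{i,k}^2+\eta^2\sigma^2 .$$
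Average over workers and apply Lemma 8. This gives $\frac1n\sum_i\mathbb E|u_k^i|^2+h[\bar Q]\lesssim h^2s^2$, and both bounds follow.

**The third bound in (6).** Define
$$a_0=0,\qquad a_{k+1}=\nu a_k+\eta z_{i,k},\qquad \alpha_i=3h\Big(\frac1\tau\sum_{k<\tau}z_{i,k}^2\Big)^{1/2}.$$
Then $a_k\le\alpha_i$, $hz\le\alpha_i$ and $\frac1n\sum_i\alpha_i^2\le81h^2z^2$.

Let $\omega_k=(|u_k|-a_k)_+$ and $I_k=\mathbf 1\{|u_k|>2\alpha_i\}$. When $I_k=1$, we have $\omega_k\ge|u_k|/2$. In particular, $w_k\le2\omega_k$.

Let $V_k$ be $u_k^+$ minus its projection onto the centered ball of radius $a_{k+1}$. Then $\omega_{k+1}\le|V_k+N_k|$.

Write the square root in (9) as $\vartheta\nu|u_k|$ with $\vartheta\in[0,1]$. Then $|V_k|\le\nu(\vartheta|u_k|-a_k)_+\le\vartheta\nu\omega_k$. Squaring gives

$$|V_k|^2\le\nu^2\omega_k^2-\frac\eta4Q_kI_k. \tag{10}$$

Thus $\mathbb E\omega_{k+1}^2\le\nu^2\mathbb E\omega_k^2+\eta^2\sigma^2$. Lemma 8 gives $\mathbb E\omega_k^2\lesssim h^2v$.

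**Proof of (7).** Let $\chi(t)=tB/(t+B)$ and $\Psi(t)=t^2\chi(t)$. The function $\chi$ is increasing, concave and subadditive. It satisfies
$$\tfrac12\min\{t,B\}\le\chi(t)\le\min\{t,B\}\le t^{p-2}B^{3-p}.$$

Since $t\chi'\le\chi$ and $0\le-t^2\chi''\le2\chi$, the Hessian of $x\mapsto\Psi(|x|)$ has norm at most $6\chi(|x|)$. Taylor's formula, conditionally on the past, gives
$$\mathbb E\,\Psi(|V_k+N_k|)\le\Psi(|V_k|)+3\eta^2\sigma^2|V_k|+3(\eta\sigma)^pB^{3-p}.$$

Now use (10), $\chi(|V_k|)\le\nu\chi(\omega_k)$ and $\mathbb E|V_k|\lesssim h\sqrt v$. We get
$$\mathbb E\Psi(\omega_{k+1})+\frac\eta4\mathbb E\,Q_kI_k\chi(\omega_k)\le\nu^3\,\mathbb E\Psi(\omega_k)+C\eta^2\sigma^2h\sqrt v+3(\eta\sigma)^pB^{3-p}.$$

By Lemma 8,
$$[QI\chi(\omega)]+\frac{[\Psi(\omega)]}h\lesssim h^2v^{3/2}+\eta^{p-1}\sigma^pB^{3-p}.$$

When $I_k=1$, we have $\mathcal E_k\lesssim Q_k+\omega_k^2/h$ and $\min\{w_k,B\}\le4\chi(\omega_k)$. When $I_k=0$, we have $w_k=0$. This proves (7). ∎

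### A.4 Proof of the bias lemma

Drop the index $k$. Put
$$r=hs,\qquad U=\frac1n\sum_i|u^i|,\qquad \hat b=\frac1n\sum_i\nabla\hat f(x^i)-\nabla\hat f(\bar x).$$

The difference $b-\hat b$ is the mean of $\nabla(f_i-\hat f)(x^i)-\nabla(f_i-\hat f)(\bar x)$. Hence $|b-\hat b|\le4\min\{\delta U,\zeta\}$. By (6), this accounts for the third term of (4). It remains to bound $\hat b$.

For finite $\mathcal M$, define the Taylor remainder
$$\mathcal R(u)=\nabla\hat f(c+u)-\nabla\hat f(c)-\nabla^2\hat f(c)u .$$
Then

$$\hat b=\frac1n\sum_i\mathcal R(u^i)-\mathcal R(\bar u),\qquad|\mathcal R(u)|\le\min\{2L|u|,\mathcal M|u|^2\}. \tag{11}$$

**Lemma 9** (bias and dissipation). *Pointwise,*

$$|\hat b|^2\lesssim\min\{L^2U^2,\ L\bar{\mathcal E},\ \mathcal MU\bar{\mathcal E}\}, \tag{12}$$

$$|\mathcal R(u^i)|^2\lesssim\mathcal M|u^i|\,\mathcal E^i. \tag{13}$$

*The bounds involving $\mathcal M$ are omitted when $\mathcal M=\infty$.*

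*Proof.* Let $D(y,u)=\hat f(y+u)-\hat f(y)-\langle\nabla\hat f(y),u\rangle$, and define $D_i$ in the same way from $F_i$. Weak convexity gives $D_i(y,u)\ge-\frac\kappa2|u|^2$ and $D_i(c,u^i)\le Q^i$.

Moreover, $|D-D_i|$ is at most $4\zeta|u|$ in case 1, and at most $\delta|u|^2$ in case 2. Therefore, for all $y$ and $u$,

$$D(y,u)\ge-C\big(|u|^2/h+hz^2\big),\qquad D(c,u^i)\le C\mathcal E^i. \tag{14}$$

The function $y\mapsto D(c+y,u^i)$ has gradient $\mathcal R(u^i)$ at $0$. Its gradient is $2\mathcal M|u^i|$-Lipschitz. Lemma 7 and (14) give (13).

For (12), consider the Jensen gap
$$\Gamma(y)=\frac1n\sum_i\hat f(x^i+y)-\hat f(\bar x+y).$$
We have $\nabla\Gamma(0)=\hat b$, and $\nabla\Gamma$ is $2\min\{L,\mathcal MU\}$-Lipschitz. By (14),
$$\Gamma(y)=\frac1n\sum_iD(\bar x+y,x^i-\bar x)\ge-C\bar{\mathcal E},\qquad\Gamma(0)=\frac1n\sum_iD(c,u^i)-D(c,\bar u)\le 2C\bar{\mathcal E}.$$
Lemma 7 gives the last two bounds in (12). The first follows from smoothness. ∎

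*Proof of Lemma 6.* By (12) and (6), we always have $[\,|\hat b|^2]\lesssim s^2\varphi(\lambda)$. This suffices if $q\ge\lambda$ or $\mathcal M=\infty$. If $q=0$, then $\hat b=0$.

So assume $0<q\le\lambda$, which means $0<\mathcal Mr\le L$. We must show

$$[\,|\hat b|^2]\lesssim s^2\varphi(q)+S+H. \tag{15}$$

Take $B=Lm/\mathcal M$ in (7). This gives

$$Z:=\frac{\mathcal M}{n^2}\sum_i\big[\mathcal E^i\min\{w^i,B\}\big]\lesssim\frac{qv}n+H\le S+H. \tag{16}$$

Let $X=|\bar w-\mathbb E\bar w|$. By independence and (6), $\mathbb EX^2\lesssim h^2v/n$. Also $U\le2\bar\alpha+\bar w\le Cr+X$. We split according to the size of $X$.

**The event $X\le r$.** If $q\ge1$, then (12) gives $|\hat b|^2\lesssim\mathcal Mr\bar{\mathcal E}$. This contributes $O(s^2q)$.

If $q\le1$, we use (11). The term $\mathcal R(\bar u)$ and the workers with $w^i=0$ contribute $O(\mathcal Mr^2)=O(sq)$ to $|\hat b|$. On the present event, every $w^i$ is at most $n\bar w\le C'nr$. So the remaining workers contribute at most $\bar Y$, where
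$$Y^i=|\mathcal R(u^i)|\,\mathbf 1\{0<w^i\le C'nr\}.$$

The $Y^i$ are independent, and $\mathbb E\bar Y\lesssim\mathcal Mr^2$. By (11), (13) and $\mathcal Mr\le L$,
$$(Y^i)^2\lesssim\mathcal E^i\min\{\mathcal Mw^i,\ L^2h,\ Ln\}=\mathcal M\,\mathcal E^i\min\{w^i,B\}.$$
Since $\mathbb E\bar Y^2\le(\mathbb E\bar Y)^2+n^{-2}\sum_i\mathbb E(Y^i)^2$, we conclude that $[\bar Y^2]\lesssim s^2q^2+Z$.

**The event $X>r$.** Here $U\lesssim X$, so (12) gives
$$|\hat b|^2\lesssim\Pi:=\min\big\{L^2X^2,\ \min\{L,\mathcal MX\}\,\bar{\mathcal E}\big\}.$$
If $\lambda\le1$, then $\mathbb E\Pi\lesssim\lambda^2v/n\le S$. For $\lambda\ge1$, we claim

$$[\Pi]\lesssim qs\sqrt{v/n}+Z. \tag{17}$$

First suppose $m=n$. Define
$$X_i=\Big|\frac1n\sum_{j\ne i}(w^j-\mathbb Ew^j)\Big|+\frac{\mathbb Ew^i}n .$$
This variable is independent of worker $i$, and $\mathbb EX_i\lesssim h\sqrt{v/n}$. Since $L=\mathcal MB/n$,
$$\min\{L,\mathcal MX\}\le\mathcal MX_i+\frac{\mathcal M}n\min\{w^i,B\}.$$
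Multiply by $\mathcal E^i$, take expectations, and average over $i$ and $k$. With (6), this gives (17).

Next suppose $m=\lambda$. Split $w^i=\min\{w^i,B\}+(w^i-B)_+$, and let $X'$ and $X''$ be the analogues of $X$ for the two parts. Since $X\le2\max\{X',X''\}$,
$$\Pi\lesssim\mathcal MX'\bar{\mathcal E}+L^2(X'')^2 .$$
The first term is bounded by leaving out worker $i$, exactly as above. For the second, independence and $L^2h=\mathcal MB$ give
$$L^2\,\mathbb E(X'')^2\le\frac{L^2}{n^2}\sum_i\mathbb E\,(w^i)^2\mathbf 1\{w^i>B\}\le\frac{\mathcal MB}{n^2}\sum_i\mathbb E\,\mathcal E^i\mathbf 1\{w^i>B\}.$$
The time average of the right side is at most $Z$. This proves (17).

Finally, $qs\sqrt{v/n}\le s^2q$. For $\lambda\ge1$, it is also at most $s^2q^2+v/n\le s^2q^2+S$. Together with (16), this proves (15). ∎

**When every $f_i$ is $\rho$-weakly convex.** The proof of Lemma 5 then applies with $F_i=f_i$, $\kappa=\rho$ and $z=\bar\zeta$, for any $\delta$.

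The function $\Gamma(y)=\frac1n\sum_i(f_i(x^i+y)-f_i(\bar x+y))$ is $2L$-smooth, and $\nabla\Gamma(0)=b$. The two identities for $\Gamma$ in Lemma 9 hold with $D_i$ in place of $D$, up to linear terms of size at most $\bar\zeta(\frac1n\sum_i|u^i|^2)^{1/2}\le\bar{\mathcal E}$.

Hence $|b|^2\lesssim\min\{L^2U^2,L\bar{\mathcal E}\}$. Tuning gives the rate $(L/\tau+\rho)A+\sqrt{LAv/n}+K_L$, which implies that of Luo et al. [2025].

## B Lower bounds

For Theorem 3, take $z=\zeta$ and a large absolute constant $C_0$. Sections B.1–B.3 prove

$$W(\eta)\gtrsim\Phi(\eta)\ \text{ if }\ \frac{C_0}{LT}\le\eta\le\frac2L,\qquad W(\eta)\gtrsim L\Delta\ \text{ otherwise.} \tag{18}$$

Since $W$ is a supremum, each term of $\Phi$ may use its own instance. All local functions in these three sections are convex.

### B.1 Optimization and statistical terms

These quadratic examples are standard [Woodworth et al., 2020a, Glasgow et al., 2022].

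Take $f_i(x)=\mu x^2/2$ with $x_0^2=2\Delta/\mu$ and no noise. Then
$$|f'(\bar x_t)|^2=2\mu\Delta(1-\eta\mu)^{2t}. \tag{19}$$
The choice $\mu=\min\{L,1/(2\eta T)\}$ gives $W\gtrsim\min\{L\Delta,A/h\}$. For $\eta>2/L$, the choice $\mu=L$ gives $W\ge2L\Delta$. This proves the second part of (18), and the term $A/h$ in the first.

For the other terms, assume $C_0/(LT)\le\eta\le2/L$ and put $\ell=L/8$. Take $f_i(x)=\ell x^2/2$, $x_0=0$, and symmetric noise $\pm\sigma$. For $t\ge1/(\eta\ell)$,
$$\mathbb E|f'(\bar x_t)|^2=\frac{\ell^2\eta^2\sigma^2}n\sum_{j<t}(1-\eta\ell)^{2j}\gtrsim S .$$
Hence $W\gtrsim S$.

### B.2 Drift terms

We prove

$$W(\eta)\gtrsim s^2\varphi(\min\{\lambda,q\})+\min\{\delta^2h^2s^2,\zeta^2\}. \tag{20}$$

One coordinate will spread the workers apart. The other will convert this spread into a gradient at their mean.

Put $s_0=\max\{\zeta,\sqrt v\}\asymp s$, and assume $s_0>0$. In this section, $r=hs_0$ and $\mu=\min\{\ell,1/(4h)\}$.

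If $\sqrt v>\zeta$ and $n\mu h\le200^2$, then $S\gtrsim v\lambda\mu h\asymp s^2\varphi(\lambda)$, which already implies (20). We exclude this case below.

**Two fixed functions.** Choose $P\in C_c^\infty(\mathbb R^2)$ equal to $X^2Y^2/2$ on the disc of radius 4.

Choose also a smooth convex $P_1$ that vanishes on the disc of radius 3, has bounded second and third derivatives, and satisfies $\nabla^2P_1\succeq-\nabla^2P$ outside the disc of radius 4. A large multiple of $\psi(|\cdot|)$ works, where $\psi$ is smooth and convex, $\psi=0$ on $[0,3]$, and $\psi''=1$ on $[4,\infty)$.

Then $P+P_1+24X^2$ is convex. Indeed, on the disc of radius 4, the Hessian of $P+24X^2$ has nonnegative diagonal and determinant $X^2(48-3Y^2)\ge0$.

**The instances.** Call $2\lfloor n/3\rfloor\ge2n/5$ of the workers *active*, and the others *passive*. Define

$$f_i(x,y)=\frac\ell2(x-a)^2+\frac\mu2y^2+\Lambda r^2P^{(i)}\Big(\frac xr,\frac yr\Big)-\zeta_iy,\qquad a=r\min\Big\{1,\sqrt{\frac{\mu}{3200\Lambda}}\Big\}.$$

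With a small absolute constant $c>0$, we use two choices. If $\Lambda=0$, the corresponding term of (20) is zero.

- *First term of (20).* Take $\Lambda=c\min\{L,\mathcal Mr\}$ and $P^{(i)}=P+P_1$. Set $\theta_i=1$.
- *Second term of (20).* Take $\Lambda=c\min\{\delta,\zeta/r\}$ and $P^{(i)}=\theta_iP$. Here $\theta_i=1$ for active workers. The passive workers share the value in $[-2,0)$ that makes $\bar\theta=0$.

The spread is produced in one of two ways.

- If $s_0=\zeta$, there is no noise. Half of the active workers have $\zeta_i=\zeta/2$, and the other half have $\zeta_i=-\zeta/2$. Passive workers have $\zeta_i=0$.
- Otherwise, all $\zeta_i=0$. An active worker's oracle adds symmetric noise $\pm\sigma$ to $\partial_yf_i$ whenever $|y|\le r$.

The term $\Lambda r^2P^{(i)}(\cdot/r)$ has second derivatives $O(\Lambda)$ and third derivatives $O(\Lambda/r)$. In the first choice, the $f_i$ differ by linear functions, and they are convex because $\ell\ge48\Lambda$.

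In the second choice, $f$ is quadratic and the coupling term has gradient $O(\Lambda r)\le\zeta/2$. The $f_i$ are convex because $\Lambda\le16c\mu$.

Thus all assumptions hold for small $c$. We start at $(a,0)$, which minimizes $f$.

**An invariant region.** Consider the rectangle $|x-a|\le16\Lambda a/\ell$, $|y|\le2r$. For small $c$, we have $|x-a|\le a/2$ in it, and

$$\partial_xf_i=\ell(x-a)+\theta_i\Lambda xy^2/r^2,\qquad\partial_yf_i=\mu_iy-\zeta_i,$$

where $\mu_i=\mu+\theta_i\Lambda x^2/r^2$. The choice of $a$ gives $|\mu_i-\mu|\le\mu/400$, and hence $0\le\eta\mu_i\le1/(2\tau)$.

The coupling term in $\partial_xf_i$ is at most $16\Lambda a$ in absolute value, so each step preserves the bound on $x$. Without noise, symmetry gives $\bar y_t=0$, so $|y|\le h\zeta/2$. With noise, a kick has size $\eta\sigma\le r$ and occurs only when $|y|\le r$. Averaging also preserves the rectangle. So all iterates remain in it.

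**Active workers spread out.** Without noise, at local step $k$ we have $|y_k|\ge k\eta\zeta/4$. The time average of $y^2$ is therefore at least $r^2/128$.

With noise, $\eta^2\sigma^2=r^2/\tau$, and Markov's inequality gives
$$\mathbb Ey_{k+1}^2\ge\Big(1-\frac1\tau\Big)\mathbb Ey_k^2+\frac{r^2}\tau\Pr(|y_k|\le r)\ge\Big(1-\frac2\tau\Big)\mathbb Ey_k^2+\frac{r^2}\tau .$$
Hence $\mathbb Ey_k^2\ge\frac{r^2}2(1-e^{-2k/\tau})\ge r^2k/(3\tau)$. The time average is again at least $r^2/128$.

**The mean and the passive workers stay near $y=0$.** Without noise, they are exactly at $y=0$.

With noise, $\bar y_{t+1}$ equals $(1-\eta\mu)\bar y_t$, plus a term of size at most $\eta\mu r/200$, plus a martingale difference of variance at most $\eta^2\sigma^2/n$. Unrolling gives
$$(\mathbb E\bar y_t^2)^{1/2}\le\frac r{200}+\frac r{\sqrt{n\mu h}}\le\frac r{100}.$$
A passive worker starts each round at $\bar y$ and then contracts, so it obeys the same bound.

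**The gradient at the mean.** Summing the updates of $\bar x_t$ gives

$$-\frac1T\sum_{t<T}\partial_xf(\bar x_t,\bar y_t)=\frac{\bar x_T-a}{\eta T}+\frac\Lambda{r^2T}\sum_{t<T}\Big(\frac1n\sum_i\theta_ix_t^i(y_t^i)^2-\bar\theta\,\bar x_t\bar y_t^2\Big).$$

Use $a/2\le x_t^i\le2a$, $\theta_i\ge-2$ and the bounds above. For large $C_0$, the expectation of the right side is at least
$$\Lambda a\Big(-\frac{16}{\ell\eta T}+\frac1{640}-\frac6{10^4}\Big)\ge\frac{\Lambda a}{2000}.$$

By Jensen's inequality and $\Lambda\lesssim L$,
$$\mathrm{Err}(\eta)\gtrsim\Lambda^2a^2\asymp r^2\min\{\Lambda^2,\Lambda/h\}=s_0^2\,\varphi(\Lambda h).$$
The two choices of $\Lambda$ give the two terms of (20). ∎

### B.3 The heavy-tail term

Rare large kicks are a familiar device in lower bounds for SGD [see, e.g., Cheng and Glasgow, 2024]. Here a kick sends one worker into a region where the gradient saturates. Its slow return keeps the mean displaced.

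Let $g=L^2/\mathcal M$, and take
$$f_i(x)=\frac{g^2}L\log\cosh\frac{Lx}g,\qquad x_0=0 .$$
This function is convex and $L$-smooth, and its Hessian is $\mathcal M$-Lipschitz. Moreover, $\frac12\min\{g,L|x|\}\le|f'(x)|\le g$.

Fix an integer $1\le k\le\tau/2$. Put $J=2kg$ and $\varpi=(\sigma/J)^p$. The noise equals $\pm J$ with probability $\varpi/2$ each, and is zero otherwise. Its $p$th moment is $\sigma^p$.

**Lemma 10.** *If $nk\varpi\le1/2$, then for every $\eta>0$,*
$$\mathrm{Err}(\eta)\gtrsim nk\varpi\,g^2\min\{1,\eta Lk/n\}^2 .$$

*Proof.* At least half of the times $t$ have local index at least $k$. Fix such a time, and condition on the state at time $t-k$. No averaging occurs in the next $k$ steps. With probability at least $nk\varpi/2$, exactly one kick occurs in these steps.

Fix the worker and the time of this kick, and compare its two signs. All other workers follow the same paths under both signs. The two final positions of the kicked worker differ by at least $2\eta J-2k\eta g=2\eta kg$. So one of the signs gives $|\bar x_t|\ge\eta kg/n$. The lower bound on $|f'|$ completes the proof. ∎

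To finish (18), it remains to show $W\gtrsim\min\{s^2\varphi(\lambda),H\}$. By (5), (20) and $W\gtrsim S$, we may assume $q\le\lambda$ and $\lambda\ge1$. Then $H\le Sm$.

Choose $k=\min\{\lfloor\tau/2\rfloor,\lceil n/(\eta L)\rceil\}$. Then $\eta Lk\asymp m$ and $\sigma/J\asymp\beta/m$.

If $nk(\sigma/J)^2\le1/2$, then Lemma 10 applies and gives
$$W\gtrsim\frac{\sigma^2m^2}{nk}\Big(\frac\beta m\Big)^{p-2}\asymp H .$$

Otherwise, $\beta^2\tau\gtrsim y$, where $y=\lambda m/n\le\lambda$. By (5), $q^2\gtrsim\lambda^2y\ge\max\{y,y^2\}$. Hence (20) gives
$$W\gtrsim s^2\varphi(q)\gtrsim vy=Sm\ge H .$$
This proves (18).

*Proof of Theorem 3, part 1.* Let $\eta$ lie in the first range of (18), and put $\varepsilon=\max\{A/h,\Theta(h)\}\asymp\Phi(\eta)$. Monotonicity gives $\Theta(A/\varepsilon)\le\varepsilon$, so $E\le\varepsilon$ by (8). Also $A/h\ge LA/(2\tau)$. Thus $\Phi(\eta)\gtrsim\varepsilon_0$, and (18) gives the lower bound.

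For $\rho=0$, the matching upper bound follows from Theorem 1 and from letting $\eta\to0$, since $|\nabla f(x_0)|^2\le2L\Delta$. ∎

*Proof of Theorem 2, part 2.* Here $A=1$ and $s^2=v=1/\tau$, so every nonzero term of (2) equals $1/\tau$.

Put $\varepsilon=\tau^{1-5p/6}\in[1/\tau,1]$. In the first coordinate, use the quadratic (19) with $\mu=\varepsilon/\Delta$. In the second, use the instance above with $k=\lfloor\tau/2\rfloor$. Then $g=\tau^{3/2}$ and $J\asymp\tau^{5/2}$, so $nk\varpi\le1/2$ for large $\tau$. Neither coordinate depends on $\eta$.

If $\eta\le1/(2\tau\varepsilon)$, then (19) gives $\mathrm{Err}\ge\varepsilon/2$. Otherwise, Lemma 10 gives
$$\mathrm{Err}\gtrsim\tau^{5-5p/2}\min\{1,\eta^2\}=\tau^2\varepsilon^3\min\{1,\eta^2\}\ge\varepsilon/4 .$$
∎

### B.4 The weak convexity term

*Proof of Theorem 3, part 2.* By B.1, we may assume $\rho>0$ and $\eta\le2/L$. Put $r=\sqrt{\Delta/\rho}$ and $\epsilon=\min\{1/10,\ 2\zeta/(\rho r)\}$. Take no noise, start at $0$, and let
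$$f_i(y)=\frac{\rho r^2}2\cos\frac yr-\frac{\rho r}2\epsilon_iy .$$

Here $\epsilon_i=\epsilon$ for $\lfloor n/3\rfloor$ workers. The others share the value in $[-\epsilon/2,-\epsilon/4]$ that makes $\sum_i\epsilon_i=0$. The initial gap is $\Delta$, and all assumptions hold because $\rho^3\le\mathcal M^2\Delta$.

In the first round, $Y=|y^i|/r$ follows the map
$$Y\mapsto Y+\frac{\eta\rho}2(\sin Y+|\epsilon_i|).$$
This map is nondecreasing. So $Y$ increases and never passes the fixed point $\pi+\arcsin|\epsilon_i|<\pi+0.11$.

While $Y\le\pi-0.1$, we have $\sin Y\ge Y/32$. So $Y+|\epsilon_i|$ grows by a factor of at least $1+\eta\rho/64$ per step. After $O(\log(1/\epsilon)/(\eta\rho))$ steps, every worker satisfies $|Y-\pi|\le0.11$.

From then until the round ends, $\bar y/r$ lies within $0.11$ of $[-3\pi/5,-\pi/3]$. Hence $|f'(\bar y)|^2\gtrsim\rho\Delta$.

If $\rho h\ge C\log(1/\epsilon)$, this holds for half of the first round, and so $\mathrm{Err}\gtrsim\rho A$. Otherwise, B.1 gives
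$$W\gtrsim\min\{L\Delta,A/h\}\gtrsim\rho A/\log(1/\epsilon).$$
Finally, $\log(1/\epsilon)\asymp\log(2+\rho\Delta/\zeta^2)$. ∎
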